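\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[a4paper,textwidth=160mm,textheight=235mm]{geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\D}{\mathcal D}
\newcommand{\Z}{\mathcal Z}
\newcommand{\Row}{\mathcal R}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cf}{C_{\rm full}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
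\newcommand{\step}[1]{\par\medskip\noindent\emph{#1}\par\smallskip\noindent}
\title{Quadratic Blow-up Exponents for Parabolic Systems\\
with Time-Dependent Vanishing Principal Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the $n$-component Dirichlet system
$\partial_ty=(aI_n+\eps K(t))\Delta y$ with $K(t)$ skew-symmetric, observed
through a constant matrix $B$ of rank $m<n$ on a space--time set of positive
measure. For a constant Kalman pair $(B,K)$ with depths
$\kappa_1\le\dots\le\kappa_n$, Zhu proved that the observability cost has order
$\eps^{-\kappa_n}$ as $\eps\downarrow0$, where $\kappa_n\le n-m$. We show that an
arbitrarily slow analytic rotation of $K$, which preserves the depths at every
time, can give the cost the exact order $\eps^{-p}$ for any integer $p$ between
$1$ and $q_*=1+\sum_{i>m}(\kappa_i-1)$. For a scalar observation,
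$q_*=1+\binom{n-1}2$. The exponent $q_*$ is optimal. For every bounded measurable
coupling with these depths on a set of observation times of positive measure,
the cost is $O(\eps^{-q_*})$ outside a set of parameters of finite logarithmic
measure. In general, an exceptional set is needed. We also characterize by
majorization inequalities the possible orders of all singular values of the
observation of one eigenmode.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\Omega\subset\R^d$ be a bounded Lipschitz domain, locally star-shaped in the
sense of \cite{AEWZ}. Let $T,a>0$ and $1\le m<n$. We are given
\[
B\in\R^{m\times n},\quad \rank B=m,\qquad
K\in L^\infty(0,T;\R^{n\times n}),\quad K(t)^\top=-K(t).
\]
For $\eps>0$ and $y_0\in L^2(\Omega;\R^n)$, let $y$ be the weak solution of
\begin{equation}\label{eq:system}
\begin{cases}
\partial_ty=(aI_n+\eps K(t))\Delta y&\text{in }\Omega\times(0,T),\\
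y=0&\text{on }\partial\Omega\times(0,T),\\
y(0)=y_0&\text{in }\Omega.
\end{cases}
\end{equation}
We write $\norm{\cdot}_2$ for the $L^2(\Omega)$ norm and $(\lambda_j,\phi_j)_{j\ge1}$
for the orthonormal Dirichlet eigenpairs of $-\Delta$, in nondecreasing order.

Fix a measurable set $\D\subset\Omega\times(0,T)$ with $|\D|>0$. Up to a null set
it is Borel. Its sections and its set of \emph{observation times} are
\[
\D_t=\{x:(x,t)\in\D\},\qquad E=\{t\in(0,T):|\D_t|>0\}.
\]
The observability cost $\Cf(\eps)\in(0,+\infty]$ is the infimum of the constants
$C$ such that
\[
\norm{y(T)}_2\le C\int_\D|By(x,t)|\,dx\,dt
\qquad\text{for all }y_0\in L^2(\Omega;\R^n).
\]

Suppose first that $K$ is constant and that $(B,K)$ satisfies the Kalman rank
condition. Zhu \cite[Theorem~2.1]{Zhu} proved that $\Cf(\eps)$ has exact order
$\eps^{-q}$ as $\eps\to0$. Here $q\le n-m$ is the least integer for which the rows
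of $B,BK,\dots,BK^q$ span $\R^{1\times n}$. Thus each coupling step between a
component and the observation costs one factor $\eps^{-1}$. We ask how far this
rule extends to time-dependent couplings. If every frozen pair $(B,K(t))$ needs
only $q$ steps, is the cost still $O(\eps^{-q})$?

A chain of four components shows that the answer is no. Take $B=(1,0,0,0)$ and
\begin{equation}\label{eq:example}
K_0=\begin{pmatrix}0&-1&0&0\\1&0&-1&0\\0&1&0&-1\\0&0&1&0\end{pmatrix},\qquad
\begin{aligned}
S&=e_2e_4^\top-e_4e_2^\top,\\
Q(t)&=\exp\bigl(\log(1+\delta t)\,S\bigr),\\
K(t)&=Q(t)^\top K_0Q(t),
\end{aligned}
\end{equation}
where $\delta>0$ is as small as we like. Since $BQ(t)=B$, each frozen pair is
orthogonally equivalent to $(B,K_0)$, for which $q=3$. Define $w_0=e_3$ and
$w_k=-(kI_4-S)^{-1}K_0w_{k-1}$. As $\norm{(kI_4-S)^{-1}}\le1/k$, the series
\[
w(\xi)=\sum_{k\ge0}\xi^kw_k
=e_3-\xi e_4-\frac{\xi^2}2e_3+\frac{\xi^3}{10}(2e_4-e_2)+O(\xi^4)
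\]
is entire. It solves $w'=(\xi^{-1}S-K_0)w$, so $|w(\xi)|=1$ for $\xi\ge0$.
Differentiation shows that
\begin{equation}\label{eq:example-solution}
y(x,t)=e^{-a\lambda_1t}\phi_1(x)\,Q(t)^\top w\bigl(\eps\lambda_1(t+\delta^{-1})\bigr)
\end{equation}
solves \eqref{eq:system}. We have $\norm{y(T)}_2=e^{-a\lambda_1T}$, whereas
$\int_\D|By|=O(\eps^4)$ because $Bw(\xi)=O(\xi^4)$. Hence $\Cf(\eps)\ge c\eps^{-4}$
for small $\eps$. The purpose of this paper is to find out exactly how large
such a loss can be.

For constant matrices, rank conditions for observability from open sets were
obtained by Lissy and Zuazua \cite{LZ}. Observation on measurable sets was
developed for scalar equations in \cite{PW,AEWZ}. Fu, Wang, Yu and Zhu
\cite{FWYZ} treated a strongly coupled system of two equations, and Chen and
Le Balc'h \cite{CL} treated general constant coercive diffusion matrices. The
link between Kalman depths and blow-up rates goes back to Seidman's work on fast
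controls \cite{Seidman}. Lasiecka and Seidman \cite{LS} studied vanishing coupling
for a thermoelastic system. The closest work to ours is \cite{Zhu}.

For time-dependent matrices, the Kalman condition is usually replaced by the
condition of Silverman and Meadows \cite{SM}, which involves derivatives of the
coefficients. Ammar-Khodja et al.\ \cite{AK} used it for lower-order couplings.
Agbo Bidi, Liard and Lissy \cite{ALL} used a spectral version of it to prove null
controllability from open sets for smooth time-dependent diffusion matrices.
These results concern a fixed system. We know of no earlier determination of the
blow-up exponents for a time-dependent principal coupling.

Our main result is that arbitrarily slow rotations of any Kalman pair produce
every integer exponent from $1$ to an explicit number $q_*$. For $m=1$, the
exponent $n-1$ of \cite{Zhu} is replaced by the whole range
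\[
1,\ 2,\ \dots,\ 1+\frac{(n-1)(n-2)}2 .
\]
No bounded measurable coupling with the same frozen depths has a larger exponent,
once a set of parameters of finite logarithmic measure is removed. Behind these
statements is a complete description of the orders at which the $n$ directions of
one eigenmode are observed. Time dependence cannot increase the sum of these
orders, but it can move most of that sum to a single direction.

Three ingredients come from earlier work. We use the diagonal rescaling of
\cite{Zhu}, a lemma of Rosenbrock \cite{Rosenbrock} on polynomial matrices, and
the spectral inequality of \cite{AEWZ} within the strategy of Lebeau and Robbiano
\cite{LR}. The first two are reproved below in the form we need. The upper bounds
rest on counting complex zeros in the coupling parameter, which requires no
derivative of $K$. The examples come from a flow on polynomial matrices.

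Section~\ref{sec:modal} states the results and proves the estimates for a single
mode. Section~\ref{sec:measurable} passes from these estimates to the cost.
Section~\ref{sec:sharp} constructs the rotating couplings, and
Section~\ref{sec:control} gives the consequence for null controls.

\section{Effective depths and modal estimates}\label{sec:modal}

For a constant skew-symmetric matrix $K_0$, let $\Row_k$ be the span of the rows
of $B,BK_0,\dots,BK_0^k$. The Kalman rank condition is
$\Row_{n-1}=\R^{1\times n}$. When it holds, the \emph{depths} of $(B,K_0)$ are the
integers $0\le\kappa_1\le\dots\le\kappa_n$ determined by
\[
\#\{i:\kappa_i\le k\}=\dim\Row_k,\qquad k\ge0.
\]
Whenever we say that a pair has depths $\kappa$, the Kalman condition is
understood. The spaces $\Row_k$ increase strictly until they fill
$\R^{1\times n}$. Hence $\kappa_i=0$ for $i\le m$ and $1\le\kappa_{m+k}\le k$. Put
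\begin{equation}\label{eq:qstar}
|\kappa|=\sum_{i=1}^n\kappa_i,\qquad q=\kappa_n,\qquad
q_*=1+\sum_{i>m}(\kappa_i-1)=|\kappa|-(n-m-1).
\end{equation}

A \emph{rotation} of $K_0$ is a coupling
\[
K(t)=Q(t)^\top K_0Q(t),\qquad Q(0)=I_n,\qquad BQ(t)=B,
\]
where $Q:[0,T]\to SO(n)$ is real analytic. Then $BK(t)^k=BK_0^kQ(t)$, so all the
frozen pairs have the depths of $(B,K_0)$. A property holds for \emph{arbitrarily
slow rotations} if, for every $k\ge1$, it holds for some rotation with
$\norm{Q-I_n}_{C^k([0,T])}\le1/k$. A set $\Z\subset(0,\infty)$ has \emph{finite
logarithmic measure} if $\int_\Z d\eps/\eps<\infty$. Positive constants $c,C$ may
depend on $\Omega,a,T,B,K,\D$, but never on $\eps$. The symbol $\asymp$ denotes a
two-sided bound with such constants.

\begin{theorem}\label{thm:main}
Let $K_0$ be a constant skew-symmetric matrix such that $(B,K_0)$ has depths
$\kappa$.
\begin{enumerate}
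\item[\rm(i)] For each integer $1\le p\le q_*$, there are arbitrarily slow
rotations of $K_0$ such that, for every choice of $\Omega$, $a$ and $\D$,
\[
\Cf(\eps)\asymp\eps^{-p},\qquad 0<\eps\le1.
\]
\item[\rm(ii)] Let $K$ be bounded, measurable and skew-symmetric. Suppose that
$(B,K(t))$ has depths $\kappa$ for $t$ in a subset of $E$ of positive measure.
Then there is a set $\Z$ of finite logarithmic measure such that
\[
\Cf(\eps)\le C\eps^{-q_*},\qquad \eps\in(0,\tfrac12]\setminus\Z.
\]
\item[\rm(iii)] If $q\ge2$, the set $\Z$ cannot be omitted. There are arbitrarily
slow rotations of $K_0$ for which $\Cf(\eps)=+\infty$ along a sequence
$\eps\downarrow0$.
\end{enumerate}
\end{theorem}

\begin{remark}
We have $q_*-q=\sum_{m<i<n}(\kappa_i-1)$. So the bound $O(\eps^{-q})$ of \cite{Zhu}
extends, outside an exceptional set, to all couplings with frozen depths $\kappa$
if and only if at most one depth exceeds $1$.
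\end{remark}

We next define the integers that govern the cost. Let $U(t,s)$ solve
\[
\partial_tU=-sK(t)U,\qquad U(0,s)=I_n,\qquad s\in\C.
\]
The map $s\mapsto U(\cdot,s)$ is entire with values in
$C([0,T];\C^{n\times n})$, and $\norm{U(t,s)^{\pm1}}\le e^{C|s|}$. For real $s$,
the matrix $U(t,s)$ is orthogonal. The solution of \eqref{eq:system} with
$y_0=\sum_jv_j\phi_j$ is
\begin{equation}\label{eq:expansion}
y(t)=\sum_je^{-a\lambda_jt}\,U(t,\eps\lambda_j)v_j\,\phi_j .
\end{equation}
For a measurable set $F\subset(0,T)$ of positive measure, define
\[
M_F(s):\C^n\to L^2(0,T;\C^m),\qquad M_F(s)v=\ind_F\,BU(\cdot,s)v.
\]
Let $\sigma_1(s)\ge\dots\ge\sigma_n(s)$ be its singular values. The exterior power
$\wedge^kM_F(s)$ is entire in $s$ and has norm $\sigma_1(s)\cdots\sigma_k(s)$.
Write $\ord$ for the order of vanishing at the origin. If
$\wedge^nM_F\not\equiv0$, there are therefore integers
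$0\le\nu_1\le\dots\le\nu_n$ such that
\begin{equation}\label{eq:nu}
\nu_1+\dots+\nu_k=\ord\wedge^kM_F,\qquad
\sigma_k(s)\asymp|s|^{\nu_k}\quad(s\to0).
\end{equation}
We call $\nu(F)=(\nu_1,\dots,\nu_n)$ the \emph{effective depths} on $F$. We study
them under the hypothesis
\begin{equation}\label{eq:H}
(B,K(t))\text{ has depths }\kappa\text{ for almost every }t\in E.
\end{equation}

\begin{theorem}\label{thm:depths}
Under \eqref{eq:H}, the vector $\nu=\nu(E)$ is well defined and satisfies
\begin{equation}\label{eq:major}
0=\nu_1=\dots=\nu_m<\nu_{m+1}\le\dots\le\nu_n,\qquad
\sum_{i=1}^k\nu_i\le\sum_{i=1}^k\kappa_i\quad(1\le k\le n).
\end{equation}
Conversely, let $(B,K_0)$ have depths $\kappa$, and let $\nu$ be an integer vector
satisfying \eqref{eq:major}. Then there are arbitrarily slow rotations of $K_0$
such that $\nu(E)=\nu$ for every $\D$.
\end{theorem}

The link with the cost is most precise under the following condition:
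\begin{equation}\label{eq:S}
\chi(s)^{-1}\wedge^nM_E(s)\ \text{ is entire for some polynomial $\chi$ of degree }|\kappa|.
\end{equation}
If $|\nu(E)|=|\kappa|$, it holds with $\chi(s)=s^{|\kappa|}$.

\begin{theorem}\label{thm:cost}
Assume \eqref{eq:H} and let $\nu=\nu(E)$. Then $\Cf(\eps)\ge c\eps^{-\nu_n}$ for
$0<\eps\le1$, and there is a set $\Z$ of finite logarithmic measure such that
\begin{equation}\label{eq:general-upper}
\Cf(\eps)\le\eps^{-\nu_n}\exp\bigl(C|\log\eps|^{3/4}\bigr),
\qquad\eps\in(0,\tfrac12]\setminus\Z.
\end{equation}
If \eqref{eq:S} holds and $\chi$ has no zero in $(0,\infty)$, then
$\Cf(\eps)\asymp\eps^{-\nu_n}$ for all $0<\eps\le1$.
\end{theorem}

Theorem~\ref{thm:cost} is proved in Section~\ref{sec:measurable}. The converse in
Theorem~\ref{thm:depths} and Theorem~\ref{thm:main} are proved in
Section~\ref{sec:sharp}. Here we prove \eqref{eq:major} and two estimates for a
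single mode.

We use the rescaling of \cite[Lemma~2.4]{Zhu}. Put
$D_s=\diag(s^{\kappa_1},\dots,s^{\kappa_n})$. Call a matrix $A$
\emph{$\kappa$-Hessenberg} if $A_{ij}=0$ whenever $\kappa_j>\kappa_i+1$. For such a
matrix,
\begin{equation}\label{eq:N}
N_A(s)=sD_sAD_s^{-1}=\bigl(A_{ij}\,s^{1+\kappa_i-\kappa_j}\bigr)_{i,j}
\end{equation}
is a polynomial in $s$. Let $(B,K_*)$ be a constant pair with depths $\kappa$.
Choose an orthogonal matrix $P$ such that, for each $k$, its rows of index $i$
with $\kappa_i\le k$ span the space $\Row_k$ of this pair. Since
$\Row_kK_*\subset\Row_{k+1}$,
\begin{equation}\label{eq:adapted}
PK_*P^\top\text{ is $\kappa$-Hessenberg,}\qquad
BP^\top=(B'\ \ 0)\ \text{ with }B'\in\R^{m\times m}.
\end{equation}

Fix such a matrix $K_*$ and a measurable set $F\subset E$. We call an interval
$J=(t_J,t_J+h)\subset(0,T)$ of length $h\le1$ \emph{good} if
\[
\frac1h\int_J\bigl(\norm{K(t)-K_*}+1-\ind_F(t)\bigr)\,dt\le\eta,
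\]
where $\eta$ is given by the next lemma. Zeros are always counted with
multiplicity.

\begin{lemma}\label{lem:local}
There are $\eta,r\in(0,1]$, $c>0$ and a bounded function
$\theta:[0,1]\to\R^{n\times m}$, depending only on $(B,K_*)$, with the following
property. For every good interval $J$ of length $h$, the entire matrix function
\[
Y_J(s)=\frac1h\int_{F\cap J}\theta\Bigl(\frac{t-t_J}h\Bigr)BU(t,s)\,dt
\]
satisfies:
\begin{enumerate}
\item[\rm(a)] $\ord\wedge^kY_J\le\kappa_1+\dots+\kappa_k$ for $1\le k\le n$;
\item[\rm(b)] $\det Y_J$ has exactly $|\kappa|$ zeros
$s_1(J),\dots,s_{|\kappa|}(J)$ in $|s|\le4r/h$, and they lie in $|s|<r/h$;
\item[\rm(c)] for $|s|\le4r/h$ and $v\in\C^n$,
\[
|Y_J(s)v|\ge c\,|U(t_J,s)v|\prod_{l=1}^{|\kappa|}\bigl(h|s-s_l(J)|\bigr).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\step{Step 1. The frozen system.}
Put $A=PK_*P^\top$ and $B_0=BP^\top$. By \eqref{eq:adapted}, $B_0D_\zeta=B_0$.
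Hence
\begin{equation}\label{eq:frozen}
Be^{-\zeta\tau K_*}=B_0e^{-\tau N_A(\zeta)}D_\zeta P,\qquad\zeta\in\C.
\end{equation}
The columns of $B_0A^k=BK_*^kP^\top$ of index $j$ with $\kappa_j>k$ vanish. Let
$\zeta\to0$ in $B_0N_A(\zeta)^k=\zeta^kB_0A^kD_\zeta^{-1}$. We find that
$B_0N_A(0)^k$ is obtained from $B_0A^k$ by replacing the columns with
$\kappa_j<k$ by zero. The rows of $BK_*^k$ span $\Row_k$ modulo $\Row_{k-1}$, where
$\Row_{-1}=\{0\}$. So the rows of $B_0N_A(0)^k$ span the same space as
$\{e_j^\top:\kappa_j=k\}$.

Set $\Gamma(\tau)=B_0e^{-\tau N_A(0)}$. If $\Gamma(\cdot)v=0$ on $[0,1]$, then
$B_0N_A(0)^kv=0$ for all $k$, and so $v=0$. We may therefore define
\[
\theta(\tau)=\Bigl(\int_0^1\Gamma^\top\Gamma\Bigr)^{-1}\Gamma(\tau)^\top .
\]
By \eqref{eq:frozen},
\[
X_*(\zeta):=\int_0^1\theta(\tau)Be^{-\zeta\tau K_*}\,d\tau=H(\zeta)D_\zeta P,
\]
where $H$ is entire and $H(0)=I_n$. Choose $r\le1$ so that $H(\zeta)$ is invertible
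for $|\zeta|\le4r$. Then $\ord\wedge^kX_*=\kappa_1+\dots+\kappa_k$. The only zero of
$\det X_*$ in this disc is the origin, with multiplicity $|\kappa|$.

\step{Step 2. Perturbation and counting of zeros.}
Put $X_J(\zeta)=Y_J(\zeta/h)\,U(t_J,\zeta/h)^{-1}$. Then
\[
X_J(\zeta)=\int_0^1\ind_F(t_J+h\tau)\,\theta(\tau)BV(\tau,\zeta)\,d\tau,
\]
where $\partial_\tau V=-\zeta K(t_J+h\tau)V$ and $V(0,\zeta)=I_n$. Let
$|\zeta|\le4r$. Since $J$ is good and $\eta\le1$, Gronwall's lemma gives
$\norm V\le e^{4r(\norm{K_*}+1)}$. Duhamel's formula then gives
$\norm{V(\tau,\zeta)-e^{-\zeta\tau K_*}}\le C\eta$. Consequently,
\[
\norm{X_J(\zeta)-X_*(\zeta)}\le C\eta,\qquad|\zeta|\le4r,
\]
with $C$ depending only on $(B,K_*)$.

By Cauchy's estimates, for small $\eta$ the Taylor coefficient of $\wedge^kX_J$ of
order $\kappa_1+\dots+\kappa_k$ is nonzero. This proves (a). For small $\eta$ we also
have
\[
|\det X_J-\det X_*|\le\tfrac12|\det X_*|\qquad\text{on }r\le|\zeta|\le4r.
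\]
Rouch\'e's theorem gives (b). The function
$\det X_J(\zeta)/\prod_l(\zeta-hs_l(J))$ is holomorphic and has no zero in
$|\zeta|\le4r$. Its modulus is at least $c$ on the boundary circle, and hence in the
whole disc. Since $\norm{X_J}\le C$, the least singular value of $X_J$ is at least
$c|\det X_J|$. This proves (c).
\end{proof}

Because $F\subset E$, there is a bounded operator
$\Theta_J:L^2(0,T;\C^m)\to\C^n$, independent of $s$, such that
\begin{equation}\label{eq:Theta}
Y_J(s)=\Theta_JM_E(s),\qquad\text{and}\qquad
|Y_J(s)v|\le\frac Ch\int_{F\cap J}|BU(t,s)v|\,dt.
\end{equation}
Good intervals exist under \eqref{eq:H} whenever $|F|>0$. Indeed, almost every
$t_*\in F$ is a Lebesgue point of both $K$ and $\ind_F$ at which $(B,K(t_*))$ has
depths $\kappa$. We call such a point \emph{regular} for $F$. With $K_*=K(t_*)$,
the interval
\begin{equation}\label{eq:Jh}
J(h)=(t_*+h,t_*+2h)
\end{equation}
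is good for all small $h>0$.

\begin{proof}[Proof of \eqref{eq:major}]
Take $F=E$ and a good interval $J$. By \eqref{eq:Theta},
$\wedge^kY_J=(\wedge^k\Theta_J)(\wedge^kM_E)$. Lemma~\ref{lem:local}(a) gives
\[
\ord\wedge^kM_E\le\ord\wedge^kY_J\le\kappa_1+\dots+\kappa_k .
\]
In particular, $\wedge^nM_E\not\equiv0$. Finally, $M_E(0)=\ind_EB$ has rank $m$, so
exactly $m$ effective depths are zero.
\end{proof}

\begin{proposition}\label{prop:modal}
For every good interval $J$ of length $h$, every $s>0$ and every $v\in\R^n$,
\[
\int_{F\cap J}|BU(t,s)v|\,dt\ge
\frac{c\,h}{1+s}\,|v|\prod_{l=1}^{|\kappa|}\min\bigl\{1,h|s-s_l(J)|\bigr\},
\]
where $c$ depends only on $(B,K_*)$.
\end{proposition}

\begin{proof}
If $hs\le4r$, use Lemma~\ref{lem:local}(c), \eqref{eq:Theta} and the orthogonality
of $U(t_J,s)$. If $hs>4r$, cut $J$ into $\lceil hs/(4r)\rceil$ intervals of equal
length $h'$. Then $2r\le h's\le4r$. By averaging, one of these intervals, say $J'$,
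is good. Part (b) of the lemma gives $h'|s-s_l(J')|\ge r$ for every $l$. By part (c)
and \eqref{eq:Theta}, the integral over $F\cap J'$ is at least
$ch'|v|\ge2rc|v|/s$. This implies the claim, since $h\le1$.
\end{proof}

The zeros $s_l(J)$ depend on $J$ in general. Condition \eqref{eq:S} fixes all of
them. We can then compare the output on $J$ with the output on $E$, with no loss
as $s\to0$.

\begin{proposition}\label{prop:comparison}
Assume \eqref{eq:S}. There are $h_1,C>0$ such that, for every good interval $J$ of
length $h\le h_1$, the numbers $s_l(J)$ are the zeros of $\chi$, and
\begin{equation}\label{eq:comparison}
\int_E|BU(t,s)v|\,dt\le\frac{C(1+s)}{h^{|\kappa|+1}}\int_{F\cap J}|BU(t,s)v|\,dt,
\qquad s>0,\quad v\in\R^n.
\end{equation}
\end{proposition}

\begin{proof}
Choose $R\ge1$ so that the zeros of $\chi$ lie in $|s|\le R-1$, and put $h_1=r/R$.
By \eqref{eq:S}, $\chi$ divides $\det(\Theta M_E)$ for every bounded operator
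$\Theta:L^2(0,T;\C^m)\to\C^n$. In particular, it divides $\det Y_J$. Since
$\deg\chi=|\kappa|$, Lemma~\ref{lem:local}(b) shows that the $s_l(J)$ are the zeros
of $\chi$ and that $\chi^{-1}\det Y_J$ has no zero in $|s|\le4r/h$.

Let $\ell$ be a linear functional of norm one on $L^2(0,T;\C^m)$. By Cramer's rule,
the $i$th entry of the row $\ell M_EY_J^{-1}$ is $\det(\Theta M_E)/\det Y_J$, where
$\Theta$ is $\Theta_J$ with its $i$th component replaced by $\ell$. The factor $\chi$
cancels, so this row extends holomorphically to a neighborhood of $|s|\le R$.

On $|s|=R$, we have $|s-s_l(J)|\ge1$, and both $M_E(s)$ and $U(t_J,s)^{-1}$ are
bounded independently of $J$. Lemma~\ref{lem:local}(c) gives
$|\ell M_EY_J^{-1}|\le Ch^{-|\kappa|}$ on this circle. The maximum principle gives
the same bound inside. As $\ell$ is arbitrary,
\[
\norm{M_E(s)v}_{L^2}\le Ch^{-|\kappa|}|Y_J(s)v|,\qquad|s|\le R,
\]
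first away from the zeros of $\chi$ and then, by continuity, everywhere. Together
with \eqref{eq:Theta}, this proves \eqref{eq:comparison} for $s\le R$. For $s>R$,
apply Proposition~\ref{prop:modal}, using $|s-s_l(J)|\ge1$ and
$|BU(t,s)v|\le\norm B|v|$.
\end{proof}

\section{From modal estimates to the observability cost}\label{sec:measurable}

We now prove Theorem~\ref{thm:cost}. Assume \eqref{eq:H} and write $\nu=\nu(E)$.

Let $\Pi_\Lambda$ be the componentwise projection onto the modes with
$\lambda_j\le\Lambda$. We use the following spectral inequality
\cite[Theorems~3 and~5]{AEWZ}; see \cite[Corollary~2.2]{FWYZ} for its uniformity in
$\omega$. Let $\mathcal B$ be a ball of radius at most $1$ whose closed fourfold
dilate lies in $\Omega$, and let $\gamma>0$. Then there is $\beta>0$ such that
\begin{equation}\label{eq:spectral}
\norm f_2\le e^{\beta\sqrt\Lambda}\int_\omega|f|\,dx
\end{equation}
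for all $\Lambda>\lambda_1$, all $f\in\operatorname{Ran}\Pi_\Lambda$ and all
measurable $\omega\subset\Omega$ with $|\omega\cap\mathcal B|\ge\gamma$. The
vector-valued version follows componentwise. We also use the Weyl bound
$j\le C\lambda_j^{d/2}$.

We first choose the times at which \eqref{eq:spectral} will be applied. There is
$\alpha\in(0,|E|)$ such that
\begin{equation}\label{eq:stability}
\nu(G)=\nu\qquad\text{whenever }G\subset E\text{ and }|E\setminus G|<\alpha.
\end{equation}
Indeed, $M_G=\ind_GM_E$ gives $\ord\wedge^kM_G\ge\ord\wedge^kM_E$. Moreover,
$\norm{M_G(s)-M_E(s)}\le C|E\setminus G|^{1/2}$ for $|s|\le1$. So the first nonzero
Taylor coefficient of $\wedge^kM_E$ stays nonzero when $E$ is replaced by $G$ and
$\alpha$ is small.

Cover $\Omega$ by countably many balls $\mathcal B_i$ as above. The sets
$\{t:\max_{i\le k}|\D_t\cap\mathcal B_i|\ge1/k\}$ increase to $E$ as $k\to\infty$.
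Let $F$ be one of them with $|E\setminus F|<\alpha/3$. Then \eqref{eq:spectral}
holds with $\omega=\D_t$ and a single constant $\beta$ for all $t\in F$. Choose a
point $t_*$, regular for $F$, with $|F\cap(0,t_*)|<\alpha/3$. Good intervals will
refer to this set $F$ and to $K_*=K(t_*)$.

Fix $0<h_0<\alpha/6$ such that $t_*+3h_0<T$ and the intervals \eqref{eq:Jh} are good
for $h\le h_0$. If \eqref{eq:S} holds, we also require $h_0\le h_1$. Set
\[
J_0=J(h_0),\qquad G=F\cap(t_*+h_0,T-h_0),\qquad
\mu(s)=\min_{v\in\R^n,\ |v|=1}\int_G|BU(t,s)v|\,dt.
\]
Then $F\cap J_0\subset G$, and $\nu(G)=\nu$ by \eqref{eq:stability}. There is
$s_0>0$ such that
\begin{equation}\label{eq:mu-small}
\mu(s)\ge cs^{\nu_n},\qquad0<s\le s_0.
\end{equation}
To see this, let $|v|=1$ and write $M_G(s)v=f+g$, where $f$ is the Taylor polynomial
in $s$ of degree $\nu_n$. Then $\norm g_{L^\infty}\le Cs^{\nu_n+1}$, so
$\norm f_{L^2}\ge cs^{\nu_n}$ for small $s$ by \eqref{eq:nu}. The function $f$ lies
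in a finite-dimensional space independent of $s$ and $v$. The $L^1$ and $L^2$ norms
are equivalent on that space, and \eqref{eq:mu-small} follows.

The next proposition is a form of the Lebeau--Robbiano argument. Each high mode is
observed on its own interval near $t_*$. Put
\[
\tau_j=\tfrac14\lambda_j^{-1/4},\qquad J_j=J(\tau_j)\qquad(j\ge1).
\]

\begin{proposition}\label{prop:absorption}
There is $\Lambda_*>\max\{\lambda_1,h_0^{-4}\}$ with the following property. Let
$\eps>0$ and $\Lambda\ge\Lambda_*$. Suppose that
\begin{equation}\label{eq:hypothesis}
\int_E|BU(t,\eps\lambda_j)v|\,dt\le
\exp\bigl(\lambda_j^{2/3}\bigr)\int_{F\cap J_j}|BU(t,\eps\lambda_j)v|\,dt
\end{equation}
for all $v\in\R^n$ and all $j$ with $\lambda_j>\Lambda$. Then
\begin{equation}\label{eq:cost-sum}
\Cf(\eps)\le2e^{\beta\sqrt\Lambda}\sum_{j\ge1}
\frac{e^{-ah_0\lambda_j}}{\mu(\eps\lambda_j)} .
\end{equation}
\end{proposition}

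\begin{proof}
Write $u=By=\sum_ju_j(t)\phi_j$, where
$u_j(t)=e^{-a\lambda_jt}BU(t,\eps\lambda_j)v_j$. For $t>t_*$, put
\[
\Lambda(t)=\max\{\Lambda,(t-t_*)^{-4}\},\qquad
\Sigma=\int_{F\cap(t_*,T)}e^{-\beta\sqrt{\Lambda(t)}}\norm{u(t)}_2\,dt<\infty.
\]
Apply \eqref{eq:spectral} to $\Pi_{\Lambda(t)}u(t)$. With
$C_\Omega=1+|\Omega|^{1/2}$, we obtain, for $t\in F\cap(t_*,T)$,
\[
e^{-\beta\sqrt{\Lambda(t)}}\norm{u(t)}_2
\le\int_{\D_t}|u|\,dx+C_\Omega\sum_{\lambda_j>\Lambda(t)}|u_j(t)|.
\]
The condition $\lambda_j>\Lambda(t)$ means that $\lambda_j>\Lambda$ and
$t>t_*+4\tau_j$. Integration in $t$ gives
\begin{equation}\label{eq:Sigma}
\Sigma\le\int_\D|u|\,dx\,dt
+C_\Omega\sum_{\lambda_j>\Lambda}\int_{F\cap(t_*+4\tau_j,T)}|u_j|\,dt.
\end{equation}

Let $\lambda_j>\Lambda$. For $t\in J_j$, we have $t<t_*+2\tau_j$ and
$\Lambda(t)\le256\lambda_j$. Hence \eqref{eq:hypothesis} yields
\begin{align*}
\int_{F\cap(t_*+4\tau_j,T)}|u_j|\,dt
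&\le\exp\bigl(\lambda_j^{2/3}-2a\lambda_j\tau_j\bigr)\int_{F\cap J_j}|u_j|\,dt\\
&\le\exp\Bigl(\lambda_j^{2/3}+16\beta\lambda_j^{1/2}-\frac a2\lambda_j^{3/4}\Bigr)\Sigma.
\end{align*}
By the Weyl bound, the last exponentials are summable in $j$. Choose $\Lambda_*$ so
that their sum over $\lambda_j>\Lambda_*$ is at most $1/(2C_\Omega)$. Then
\eqref{eq:Sigma} gives $\Sigma\le2\int_\D|u|$.

On $G$ we have $\Lambda(t)=\Lambda$ and $t<T-h_0$. Therefore, for every $j$,
\[
e^{-a\lambda_j(T-h_0)}\mu(\eps\lambda_j)|v_j|\le\int_G|u_j|\,dt
\le e^{\beta\sqrt\Lambda}\,\Sigma.
\]
Since $\norm{y(T)}_2\le\sum_je^{-a\lambda_jT}|v_j|$, this proves
\eqref{eq:cost-sum}.
\end{proof}

Note that $J_j$ is good when $\lambda_j>\Lambda_*$, because then $\tau_j<h_0$.

\begin{proof}[Proof of Theorem~\ref{thm:cost}]
\step{Step 1. The lower bound.}
The operator $M_E(\eps\lambda_1)$ is real, so its least singular value is attained
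at a real unit vector $v$. For $y_0=v\phi_1$, formula \eqref{eq:expansion} gives
$\norm{y(T)}_2=e^{-a\lambda_1T}$. On the other hand, for $0<\eps\le1$,
\[
\int_\D|By|\,dx\,dt\le(T|\Omega|)^{1/2}\norm{M_E(\eps\lambda_1)v}_{L^2}
\le C\eps^{\nu_n}.
\]

\step{Step 2. The upper bound under \eqref{eq:S}.}
Let $0<\eps\le1$. Apply \eqref{eq:comparison} with $J=J_j$ and $s=\eps\lambda_j$.
Its constant is bounded by a polynomial in $\lambda_j$, uniformly in $\eps$. So
\eqref{eq:hypothesis} holds with $\Lambda$ independent of $\eps$.

The numbers $s_l(J_0)$ are the zeros of $\chi$, and they lie at a positive distance
from $[s_0,\infty)$. Proposition~\ref{prop:modal} gives $\mu(s)\ge c/(1+s)$ for
$s\ge s_0$. With \eqref{eq:mu-small}, we get
$\mu(\eps\lambda_j)\ge c\eps^{\nu_n}/(1+\lambda_j)$ for all $j$. Now
\eqref{eq:cost-sum} gives $\Cf(\eps)\le C\eps^{-\nu_n}$.

\step{Step 3. The upper bound in general.}
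Let $\Z$ be the set of all $\eps>0$ such that
\begin{equation}\label{eq:Z}
|\eps\lambda_j-s_l(J)|<\frac{\eps\lambda_j}{2j^2}
\end{equation}
for some $j$, $l$ and $J$, where either $J=J_0$, or $J=J_j$ and
$\lambda_j>\Lambda_*$. Fix $j,l,J$, and put $\rho=|s_l(J)|/\lambda_j$ and
$\gamma=1/(2j^2)$. Then \eqref{eq:Z} implies
$\rho/(1+\gamma)<\eps<\rho/(1-\gamma)$. This interval, which is empty if $\rho=0$,
has logarithmic measure at most $4\gamma$. Hence
\[
\int_\Z\frac{d\eps}\eps\le4|\kappa|\sum_{j\ge1}j^{-2}<\infty.
\]

Let $\eps\in(0,\frac12]\setminus\Z$. For $\lambda_j>\Lambda_*$,
Proposition~\ref{prop:modal} and the Weyl bound give
\[
\int_{F\cap J_j}|BU(t,\eps\lambda_j)v|\,dt\ge c\,\eps^{|\kappa|}(1+\lambda_j)^{-C}|v|.
\]
The left side of \eqref{eq:hypothesis} is at most $T\norm B|v|$. So
\eqref{eq:hypothesis} holds with $\Lambda=C_1|\log\eps|^{3/2}$, for a large constant
$C_1$.

If $\eps\lambda_j\ge s_0$, then $|\eps\lambda_j-s_l(J_0)|\ge s_0/(2j^2)$, and
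Proposition~\ref{prop:modal} gives $\mu(\eps\lambda_j)\ge c(1+\lambda_j)^{-C}$. If
$\eps\lambda_j<s_0$, then $\mu(\eps\lambda_j)\ge c\eps^{\nu_n}$ by
\eqref{eq:mu-small}. The sum in \eqref{eq:cost-sum} is therefore at most
$C\eps^{-\nu_n}$, and \eqref{eq:general-upper} follows.
\end{proof}

\section{Rotating couplings, sharpness and examples}\label{sec:sharp}

For a constant coupling, \eqref{eq:frozen} factors the output through the diagonal
matrix $D_s$. The integers $\kappa_i$ are both the row degrees of this matrix and
the orders of its singular values at $s=0$. For other polynomial matrices these two
lists can differ. We construct a matrix with row degrees $\kappa$ and orders $\nu$,
and then a rotation whose output factors through it.

The first step is the polynomial matrix lemma behind Rosenbrock's structure theorem
\cite[Chapter~5]{Rosenbrock}. We include its short proof. Two real square
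polynomial matrices are \emph{equivalent} if they differ by left and right real
polynomial factors with nonzero constant determinants.

\begin{lemma}\label{lem:rosenbrock}
Let $0\le g_1\le\dots\le g_k$ be integers. Let $\psi_1,\dots,\psi_k$ be nonzero real
polynomials of degrees $f_1,\dots,f_k$. Suppose that
$f_1+\dots+f_i\le g_1+\dots+g_i$ for all $i$, with equality for $i=k$. Then
$\diag(\psi_1,\dots,\psi_k)$ is equivalent to a matrix whose $i$th row is
$s^{g_i}e_i^\top$ plus terms of lower degree, for every $i$.
\end{lemma}

\begin{proof}
Say that a matrix has type $f$ if its $i$th row has degree at most $f_i$ and its
determinant has degree $\sum_if_i$. The coefficients of $s^{f_i}$ in the respective
rows then form an invertible matrix. After multiplication on the right by a
constant matrix, we may take this leading matrix to be $I_k$. The given diagonal
matrix has type $f$, and it suffices to reach type $g$.

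Suppose that the leading matrix is $I_k$ and that $f_i<f_j$. Add $s$ times column
$i$ to column $j$. Row $i$ now has leading term $s^{f_i+1}e_j^\top$. Every other row
keeps its degree bound, and the coefficient of $s^{f_j}$ in row $j$ is
$b\,e_j^\top$ for some $b\in\R$. Subtract $b\,s^{f_j-f_i-1}$ times row $i$ from row
$j$. The determinant is unchanged. In the type of the new matrix, $(f_i,f_j)$ is
replaced by $(f_i+1,f_j-1)$.

If $f\ne g$, let $j$ be the least index with $f_j>g_j$. The inequality for the $j$th
partial sums gives $i<j$ with $f_i<g_i$. Then $f_i<g_i\le g_j<f_j$, so the above
move applies. It preserves the inequalities between partial sums, and it decreases
$\sum_l|f_l-g_l|$ by $2$. Finitely many moves lead to type $g$.
\end{proof}

\begin{proposition}\label{prop:rotation}
Let $(B,K_0)$ have depths $\kappa$, let $\nu$ be an integer vector satisfying
\eqref{eq:major}, and fix a sign $\pm$. For every small $\delta>0$, there is a
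rotation of $K_0$ such that, for every $\D$, we have $\nu(E)=\nu$ and \eqref{eq:S}
holds with
\begin{equation}\label{eq:chi}
\chi(s)=s^{|\nu|}(\delta\pm s)^{|\kappa|-|\nu|}.
\end{equation}
As $\delta\to0$, the corresponding $Q$ tends to $I_n$ in $C^k([0,T])$ for every $k$.
\end{proposition}

\begin{proof}
By \eqref{eq:adapted} and an orthogonal change of coordinates, we may assume that
$K_0$ is $\kappa$-Hessenberg and that $B=(B'\ \ 0)$.

\step{Step 1. A vector field on polynomial matrices.}
Let $\mathcal P$ be the finite-dimensional space of real polynomial $n\times n$
matrices whose $i$th row has degree at most $\kappa_i$. For $W\in\mathcal P$, let
$[W]$ be the matrix whose $i$th row is the coefficient of $s^{\kappa_i}$ in the $i$th
row of $W$. If $\det[W]\ne0$, the Gram--Schmidt process applied to the rows gives
\[
[W]=LQ,
\]
where $Q$ is orthogonal and $L$ is lower triangular with positive diagonal. Both
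factors depend analytically on $W$. Define
\[
K_W=Q^\top K_0Q,\qquad A_W=LK_0L^{-1},
\qquad\text{so that}\qquad[W]K_W=A_W[W].
\]
Since $\kappa$ is nondecreasing, multiplication on either side by a lower triangular
matrix preserves the $\kappa$-Hessenberg form. So $N_{A_W}(s)$ is a polynomial. Put
\[
\mathcal F(W)(s)=sW(s)K_W-N_{A_W}(s)W(s).
\]
By \eqref{eq:N}, the $i$th row of each of the two terms has degree at most
$\kappa_i+1$. The coefficients of $s^{\kappa_i+1}$ are the $i$th rows of $[W]K_W$ and
$A_W[W]$, which are equal. Hence $\mathcal F(W)\in\mathcal P$. Thus $\mathcal F$ is a
real analytic vector field on the open subset $\{\det[W]\ne0\}$ of $\mathcal P$. It
vanishes at $W(s)=D_s$, where $L=Q=I_n$.

\step{Step 2. The initial matrix.}
Apply Lemma~\ref{lem:rosenbrock}, with indices $m<i\le n$, to $g_i=\kappa_i-1$ and
\[
\psi_i=s^{\nu_i-1}\quad(m<i<n),\qquad
\psi_n=s^{\nu_n-1}(1\pm s)^{|\kappa|-|\nu|}.
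\]
Its hypotheses follow from \eqref{eq:major}. Let $\Psi(s)$ be the resulting matrix,
and put
\[
W^\delta(s)=D_\delta\begin{pmatrix}I_m&0\\0&(s/\delta)\Psi(s/\delta)\end{pmatrix}.
\]
Then $W^\delta\in\mathcal P$, $[W^\delta]=I_n$ and $W^\delta(0)=\diag(I_m,0)$. The
determinant of $W^\delta$ is a nonzero multiple of the polynomial \eqref{eq:chi}.
Near $s=0$, the matrix $W^\delta(s)$ differs from $\diag(s^{\nu_1},\dots,s^{\nu_n})$
by invertible holomorphic factors on the left and on the right. Its singular values
therefore have orders $\nu_1,\dots,\nu_n$.

In the $i$th row of $W^\delta$, the coefficient of $s^k$ carries the factor
$\delta^{\kappa_i-k}$. So $W^\delta$ tends to the equilibrium $D_s$ as $\delta\to0$.
For small $\delta$, the solution of
\begin{equation}\label{eq:flow}
\partial_tW=\mathcal F(W),\qquad W(0,\cdot)=W^\delta,
\end{equation}
exists on a neighborhood of $[0,T]$ and is real analytic in $t$. By smooth
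dependence on initial data, it tends to $D_s$ in $C^k([0,T];\mathcal P)$ for every
$k$. Let $Q(t)$ be the orthogonal factor of $[W(t,\cdot)]$, and set
\[
K(t)=Q(t)^\top K_0Q(t),\qquad N(t,s)=N_{A_{W(t,\cdot)}}(s).
\]
Then $Q(0)=I_n$, $Q(t)\in SO(n)$, and $Q\to I_n$ in every $C^k([0,T])$.

\step{Step 3. The observed rows do not move.}
At $s=0$, equation \eqref{eq:flow} reads $\partial_tW(t,0)=-N(t,0)W(t,0)$. By
\eqref{eq:N}, the first $m$ columns of $N(t,0)$ vanish. So the constant matrix
$\diag(I_m,0)$ solves this linear equation, and uniqueness gives
$W(t,0)=\diag(I_m,0)$ for all $t$.

The first $m$ rows of $W(t,s)$ do not depend on $s$, so they equal $(I_m\ \ 0)$. The
same is then true of the first $m$ rows of $[W(t,\cdot)]$ and of $Q(t)$. Hence
\[
BW(t,s)=B,\qquad BQ(t)=B.
\]
In particular, $K$ is a rotation of $K_0$, and \eqref{eq:H} holds.

\step{Step 4. Factorization of the output.}
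By \eqref{eq:flow},
\[
\partial_t(WU)=(sWK-NW)U-sWKU=-N\,WU.
\]
Let $\Phi$ solve $\partial_t\Phi=-N(t,s)\Phi$ with $\Phi(0,s)=I_n$. It is entire in
$s$, because $N$ is a polynomial in $s$. We obtain
\begin{equation}\label{eq:factor}
BU(t,s)=BW(t,s)U(t,s)=B\Phi(t,s)W^\delta(s).
\end{equation}
Thus $M_E(s)=\widetilde M(s)W^\delta(s)$, where
$\widetilde M(s)=\ind_EB\Phi(\cdot,s)$ is entire. It follows that
$\wedge^nM_E=(\det W^\delta)\wedge^n\widetilde M$, which is \eqref{eq:S} with the
polynomial \eqref{eq:chi}.

Finally, take $F=E$, a regular point for $E$, and a good interval $J$ of length at
most $h_1$. We have
\[
\det Y_J=\det(\Theta_J\widetilde M)\,\det W^\delta.
\]
By Proposition~\ref{prop:comparison}, $\det Y_J$ and $\det W^\delta$ vanish to the
same order at $0$. So $\widetilde M(0)$ is injective, and
$\norm{M_E(s)v}_{L^2}\asymp|W^\delta(s)v|$ for $s$ near $0$, uniformly in $v$. The
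min--max principle and Step~2 give $\nu(E)=\nu$.
\end{proof}

Proposition~\ref{prop:rotation} contains the converse in Theorem~\ref{thm:depths},
whose proof is now complete.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Take $\nu_i=0$ for $i\le m$, $\nu_i=1$ for $m<i<n$, and $\nu_n=p$. Then
$\nu_i\le\kappa_i$ for $i<n$, and $|\nu|=n-m-1+p\le|\kappa|$ by \eqref{eq:qstar}. So
\eqref{eq:major} holds. Apply Proposition~\ref{prop:rotation} with the sign $+$. The
polynomial \eqref{eq:chi} has no positive zero, and Theorem~\ref{thm:cost} gives
$\Cf(\eps)\asymp\eps^{-p}$ on $(0,1]$. The rotation does not depend on $\Omega$, $a$
or $\D$.

(ii) Let $E'\subset E$ be the given set of times. Replacing $\D$ by
$\D\cap(\Omega\times E')$ can only increase the cost, so we may assume \eqref{eq:H}.
By \eqref{eq:major},
\begin{equation}\label{eq:top}
\nu_n\le|\nu|-(n-m-1)\le|\kappa|-(n-m-1)=q_*.
\end{equation}
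If $\nu_n\le q_*-1$, the claim follows from \eqref{eq:general-upper}. If $\nu_n=q_*$,
then \eqref{eq:top} forces $|\nu|=|\kappa|$. In that case \eqref{eq:S} holds with
$\chi=s^{|\kappa|}$, and Theorem~\ref{thm:cost} gives $\Cf(\eps)\asymp\eps^{-q_*}$
with no exceptional set.

(iii) Take $\nu$ as in (i) with $p=1$. Since $q\ge2$, we have $|\nu|<|\kappa|$. Apply
Proposition~\ref{prop:rotation} with the sign $-$. The real matrix
$W^\delta(\delta)$ is singular, so it annihilates some $v\in\R^n\setminus\{0\}$. By
\eqref{eq:factor}, $BU(t,\delta)v=0$ for all $t$. For $\eps=\delta/\lambda_j$ and
$y_0=v\phi_j$, we get $By\equiv0$ and $y(T)\ne0$. Hence
$\Cf(\delta/\lambda_j)=+\infty$ for every $j$.
\end{proof}

\begin{corollary}\label{cor:universal}
Let $K$ be bounded, measurable and skew-symmetric. Suppose that $(B,K(t))$ satisfies
the Kalman rank condition on a subset of $E$ of positive measure. Then
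\[
\Cf(\eps)\le C\eps^{-1-\binom{n-m}2}
\]
for all $\eps\in(0,\frac12]$ outside a set of finite logarithmic measure. For all
$1\le m<n$, this order is attained by arbitrarily slow rotations of some Kalman
pair. If $m=1$, it is attained by arbitrarily slow rotations of every Kalman pair.
\end{corollary}

\begin{proof}
There are finitely many depth vectors, so one of them occurs on a subset of $E$ of
positive measure. Since $\kappa_{m+k}\le k$, we have $q_*\le1+\binom{n-m}2$, with
equality when $\kappa_{m+k}=k$ for all $k$. Equality always holds if $m=1$. For
general $m$, it holds if $B=(I_m\ \ 0)$ and $K_0$ is tridiagonal with nonzero
entries next to the diagonal. Now apply Theorem~\ref{thm:main}.
\end{proof}

\begin{example}
Let $n=4$ and $m=1$, so that $\kappa=(0,1,2,3)$. By Theorem~\ref{thm:depths}, the
possible effective depths are exactly
\[
(0,1,1,1),\quad(0,1,1,2),\quad(0,1,1,3),\quad(0,1,1,4),\quad(0,1,2,2),\quad(0,1,2,3).
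\]
For the coupling \eqref{eq:example}, the solution \eqref{eq:example-solution} shows
that $\nu_4\ge4$. Hence $\nu=(0,1,1,4)$ and $|\nu|=|\kappa|$. Theorem~\ref{thm:cost}
gives $\Cf(\eps)\asymp\eps^{-4}$ on $(0,1]$, for each fixed $\delta>0$ and each $\D$.
\end{example}

\section{The cost of bounded null controls}\label{sec:control}

The duality argument of \cite[Theorem~5.1]{Zhu} transfers these results to null
controls. The only change is that the coupling must be reflected in time along with
the set. Let $\mathcal Q=\{(x,t):(x,T-t)\in\D\}$, and consider
\[
\partial_tz=\bigl(aI_n-\eps K(T-t)\bigr)\Delta z+\ind_{\mathcal Q}B^\top u,
\qquad z|_{\partial\Omega}=0,\qquad z(0)=z_0.
\]
With the convention $\inf\emptyset=+\infty$, put
\[
\mathfrak N(\eps)=\sup_{\norm{z_0}_2=1}\
\inf\bigl\{\norm u_{L^\infty(\mathcal Q;\R^m)}:z(T)=0\bigr\}.
\]

\begin{corollary}
For every $\eps>0$, we have $\mathfrak N(\eps)=\Cf(\eps)$. Hence
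Theorems~\ref{thm:main} and~\ref{thm:cost} and Corollary~\ref{cor:universal} hold for
$\mathfrak N$, with the same hypotheses and the same exceptional sets.
\end{corollary}

\begin{proof}
Let $y$ solve \eqref{eq:system}. Differentiate $\langle z(t),y(T-t)\rangle$ mode by
mode and use $K^\top=-K$. This gives
\begin{equation}\label{eq:duality}
\langle z(T),y_0\rangle=\langle z_0,y(T)\rangle
+\int_\D u(x,T-t)\cdot By(x,t)\,dx\,dt.
\end{equation}
If $z(T)=0$, then $|\langle z_0,y(T)\rangle|\le\norm u_{L^\infty}\int_\D|By|$. Taking
the infimum over $u$ and the supremum over $z_0$ gives
$\Cf(\eps)\le\mathfrak N(\eps)$.

Conversely, suppose that $\Cf(\eps)<\infty$, and let $\norm{z_0}_2=1$. The map
$By|_\D\mapsto-\langle z_0,y(T)\rangle$ is a well-defined linear functional on a
subspace of $L^1(\D;\R^m)$, with norm at most $\Cf(\eps)$. By the Hahn--Banach
theorem, it is represented by a function $u(x,T-t)$ with
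$\norm u_{L^\infty}\le\Cf(\eps)$. For this control, \eqref{eq:duality} gives $z(T)=0$.
\end{proof}

\end{document}
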